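# Efficient Indirect Estimation of Gaussian Diffusions at Arbitrary Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary Ornstein-Uhlenbeck process with parameters $\gamma,\sigma^2$ is observed through its moving average over a window of unknown length $\varepsilon$, at times $0,\Delta,\dots,N\Delta$. Azencott, Beri and Timofeyev obtained efficient estimators when $\varepsilon\to0$, $\Delta\to0$, $N\Delta^2\to\infty$ and $N\varepsilon^2/\Delta^2\to0$. We require only $\Delta\to0$ and $N\Delta\to\infty$. The window may be much longer than the step, and it need not vanish. We construct estimators which do not use $\varepsilon$, with mean square errors equivalent to $2\gamma/(N\Delta)$ and $V(\varepsilon/\Delta)\sigma^4/N$, and we prove matching local minimax bounds. The exact constant for $\sigma^2$ requires $\varepsilon/\Delta$ to stay away from the single value 2; the optimal order $1/N$ holds everywhere. The function $V$ equals $2+4\sqrt{1-2\rho/3}$ for $\rho\le1$, and takes the direct-observation value 2 at every integer $\rho\ge3$. As $\rho\to\infty$, it tends to 2 exactly when $2\rho$ approaches the integers.

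## 1 Introduction

Reduced stochastic models are usually fitted to data which they did not generate. The recorded signal resembles a diffusion over long times but is smoother over short ones, and this biases the classical estimators. The standard remedy is to sub-sample [13]. Filtering [6] and data-driven choices of the step [10] have also been studied.

Azencott, Beri and Timofeyev [3] analyzed a basic case: an Ornstein-Uhlenbeck (OU) process averaged over a window of length $\varepsilon$. Their Theorem 1 assumes $\varepsilon\to0$, $\Delta\to0$ and $N\Delta\to\infty$. It gives consistency when $\Delta/\varepsilon\to\infty$, and the rate $1/\sqrt{N\Delta}$ when $N\varepsilon^2/\Delta$ is bounded. It gives the direct-observation errors $2\gamma/(N\Delta)$ and $2\sigma^4/N$ when

$$N\Delta^2\to\infty,\qquad N\varepsilon^2/\Delta^2\to0.\tag{1}$$

Sub-sampling was later extended to wider classes of processes [4,5], and bias corrections for an unknown scale were discussed in [2].

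A second line of work models the averaging explicitly. Gloter [8] treated the OU process with $\varepsilon=\Delta$. Gloter and Gobet [9] showed that a known average within one sampling interval loses no information on the diffusion coefficient; see [11] for related bounds in particle tracking. The work closest to ours is that of Nakakita and Uchida [12]. They allow nonlinear diffusions and a fixed, unknown ratio $\rho=\varepsilon/\Delta$ in a bounded interval. They prove consistency and construct a test of $\rho=0$, but give no rates or efficiency bounds for their estimators.

In this paper we study the model of [3], with parameters in a known compact set, under the sole conditions

$$\Delta\to0,\qquad T=N\Delta\to\infty.\tag{2}$$

The window $\varepsilon\in[0,1]$ is unknown and may vary arbitrarily with $N$. We construct estimators such that

$$T\,E(\hat\gamma-\gamma)^2=2\gamma+o(1),\qquad N\,E(\hat\sigma^2-\sigma^2)^2=V(\rho)\sigma^4+o(1),$$

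where $V$ is an explicit bounded function, and we show that neither constant can be lowered. The one exception is $\rho\to2$, where for $\sigma^2$ we obtain the optimal order but not the constant.

The estimators of [3] have a bias of order $\varepsilon/\Delta$ when $\varepsilon\le\Delta$. Our result shows that this is not a limitation of the data. We also show that the first condition in (1) can be dropped. The second is necessary for the constant $2\sigma^4$, whatever the estimator, when only an upper bound $o(\Delta)$ on $\varepsilon$ is known.

The construction uses classical ideas: Whittle's spectral weights, Neyman's orthogonalization against a nuisance parameter, and Le Cam's one-step correction. The difficulty is uniformity in $\varepsilon$. The data form an ARMA sequence of unbounded order, and its spectral density acquires zeros when $\rho$ is an integer larger than 1.

Sections 2 and 3 treat spectral densities and empirical covariances. Section 4 locates the window, and Section 5 introduces $V$. The estimators are analyzed in Section 6 and the Fisher information in Section 7. The main result is Theorem 1 in Section 8.

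## 2 Smoothed Ornstein-Uhlenbeck Process

Let $X$ be the stationary solution of $dX_t=-\gamma X_tdt+\sigma dW_t$, and put

$$Y^\varepsilon_t=\frac1\varepsilon\int_{t-\varepsilon}^tX_s\,ds,\qquad Y^0=X.$$

We observe $U_i=Y^\varepsilon_{i\Delta}$ for $0\le i\le N$. The unknown parameter is

$$\vartheta=(\gamma,\sigma^2,\varepsilon)\in\Theta=[\gamma_-,\gamma_+]\times[v_-,v_+]\times[0,1],$$

where $0<\gamma_-<\gamma_+$ and $0<v_-<v_+$. Any other fixed bound on $\varepsilon$ reduces to 1 by a change of time unit. We assume (2) throughout, take $N$ large, and set

$$\rho=\varepsilon/\Delta,\quad a=\gamma\Delta,\quad L=\lceil1/\Delta\rceil,\quad K=\lceil\log\min(T,1/\Delta)\rceil.$$

Positive constants $c,C$ depend only on $\Theta$ and on the order $p$ of the moment under consideration. We write $K^*$ for any factor of the form $CK^C$. Thus $K^*(\Delta^c+T^{-c})\to0$. Remainders are uniform on $\Theta$ unless stated otherwise.

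For a function $g$ on $[-\pi,\pi]$, let $\langle g\rangle$ be its mean, $g[k]=\langle ge^{-ik\lambda}\rangle$, and $\|g\|_p=\langle|g|^p\rangle^{1/p}$. A sequence has spectral density $g$ if its covariances are $g[k]$. Norms of random variables are written $\|\cdot\|_{L_p}$. A dot denotes $\partial_\rho$, taken from the right at 0.

Put $S(\omega)=\sin^2(\omega/2)/(\omega/2)^2$ and $\omega_j=\lambda+2\pi j$. By aliasing, $U$ has spectral density $\sigma^2\Delta F_{\rho,a}$, where

$$F_{\rho,a}(\lambda)=\sum_{j\in\mathbb Z}\frac{S(\rho\omega_j)}{\omega_j^2+a^2}.\tag{3}$$

The second differences $D_i=(U_{i+1}-2U_i+U_{i-1})/\sqrt\Delta$ have spectral density $\sigma^2f_{\rho,a}$, where

$$f_{\rho,a}=16\sin^4(\lambda/2)F_{\rho,a}=\sum_jS(\omega_j)^2q_\rho(\omega_j)\frac{\omega_j^2}{\omega_j^2+a^2},\qquad q_\rho(\omega)=\omega^2S(\rho\omega).\tag{4}$$

Write $f_\rho=f_{\rho,0}$. The function $S^2$ is the Fourier transform of the cubic B-spline $B$. This spline equals $\frac23-t^2+\frac12|t|^3$ for $|t|\le1$, equals $\frac16(2-|t|)^3$ for $1\le|t|\le2$, and vanishes elsewhere. Since $q_\rho=2\rho^{-2}(1-\cos\rho\omega)$, we obtain

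$$f_\rho[k]=\rho^{-2}\{2B(k)-B(k-\rho)-B(k+\rho)\},\qquad\rho>0.\tag{5}$$

Hence $f_\rho$ is a trigonometric polynomial of degree at most $\rho+2$. In particular,

$$f_\rho=4x\left(1-\tfrac23\rho x\right),\qquad x=\sin^2(\lambda/2),\quad0\le\rho\le1.\tag{6}$$

**Lemma 1** *Let $b_\rho=(1+\rho^2)/8$. For $\rho\ge0$ and $a,a'\in[0,1]$, the function $f_{\rho,a}$ is $C^2$ in $\rho$, satisfies $0\le b_\rho f_{\rho,a}\le1$, and*

$$b_\rho\|\partial_\rho^if_{\rho,a}\|_\infty\le C\ \ (i\le2),\qquad b_\rho\|\partial_\rho^i(f_{\rho,a}-f_{\rho,a'})\|_1\le C|a-a'|\ \ (i\le1),\tag{7}$$

$$\operatorname{meas}\{\lambda:b_\rho f_\rho\le\eta\}\le C\sqrt\eta\qquad(\eta>0).\tag{8}$$

*For $\vartheta\in\Theta$ we also have*

$$F_{\rho,a}+\Delta|\partial_\lambda F_{\rho,a}|\le\frac C{\lambda^2+a^2},\qquad b_\rho|\partial_\lambda f_{\rho,a}|\le\frac C\Delta.\tag{9}$$

*Proof.* The bound $b_\rho f_{\rho,a}\le1$ follows from $\sum_jS(\omega_j)=1$ and $Sq_\rho\le4\min(1,\rho^{-2})$.

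Both $S^2$ and its derivative are $O((1+|\omega|)^{-4})$. For $\rho\ge1/2$ we have $b_\rho|\partial_\rho^iq_\rho|\le C(1+|\omega|)^i$, so (4) can be differentiated twice term by term. For $\rho\le1$, the function $f_\rho$ is affine in $\rho$, and $|\partial_\rho^iq_\rho|\le C|\omega|^{2+i}$. The series for $f_\rho-f_{\rho,a}$ carries the factor $a^2/(\omega^2+a^2)\le1/(1+\omega^2)$, so it too can be differentiated twice. This proves the first bound in (7). The second follows from $b_\rho S^2|\partial_\rho^iq_\rho|\le C$ and

$$\int_{\mathbb R}\Big|\partial_a\frac{\omega^2}{\omega^2+a^2}\Big|\,d\omega=\pi.$$

For $\rho\ge1$ the term $j=0$ gives $b_\rho f_\rho\ge c\sin^2(\rho\lambda/2)$. Together with (6), this proves (8).

For (9), differentiate (3) and (4) in $\lambda$. Use $b_\rho q_\rho\le C(1+\omega^2)$, $b_\rho|\partial_\omega q_\rho|\le C(|\omega|+\rho)$, $2|\omega|/(\omega^2+a^2)\le1/a$, and $\rho+1/a\le C/\Delta$. □

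## 3 Weighted Empirical Covariances

Let $\ell=2K(L+2)$ and $n=N-2\ell-1$, so that $N/n=1+O(K/T)$. A *weight* is a real even trigonometric polynomial of degree at most $\ell$. For a weight $w$ and $\xi\in\{U,D\}$, define

$$Q_\xi(w)=\frac1n\sum_{i=\ell+1}^{N-\ell-1}\sum_kw[k]\,\xi_i\xi_{i+k}.$$

The following variables are linear in the weight, and are centered when it is deterministic:

$$Z_D(w)=\sqrt N\{Q_D(w)-\sigma^2\langle wf_{\rho,a}\rangle\},\qquad Z_U(u)=\sqrt T\{Q_U(u)-\sigma^2\Delta\langle uF_{\rho,a}\rangle\}.$$

**Proposition 1 (Fluctuations of Weighted Covariances)** *For deterministic weights, each of these variables satisfies $\|Z\|_{L_p}\le C\|Z\|_{L_2}$, and*

$$\|Z_D(w)\|_{L_p}\le C\|w\|_\infty/b_\rho,\qquad\|Z_U(u)\|_{L_p}\le C\|u\|_\infty.\tag{10}$$

*If $\|w\|_\infty\le K^*b_\rho$ and $\|u\|_\infty\le K^*$, then*

$$\operatorname{Var}Z_D(w)=2\sigma^4\langle w^2f_\rho^2\rangle+o(1),\qquad\operatorname{Var}Z_U(u)=2\sigma^4\Delta^3\langle u^2F_{\rho,a}^2\rangle+o(1).\tag{11}$$

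*In that case, along any sequence on which the variances converge, the two variables are asymptotically Gaussian and independent.*

*Proof.* Let $g$ be the spectral density of $\xi$. Write the observed vector as $\xi=RG$, with the same standard Gaussian vector $G$ for $U$ and $D$. Then $Q_\xi(w)=G^\top AG$ with $A=R^\top MR$, where $M$ is symmetric and $\|M\|_{op}\le\|w\|_\infty/n$. Each Schatten norm of $A$ is at most $\|M\|_{op}$ times the same norm of the Toeplitz matrix $RR^\top$. Hence

$$\|A\|_{op}\le\frac CN\|w\|_\infty\|g\|_\infty,\quad\|A\|_{HS}\le\frac C{\sqrt N}\|w\|_\infty\|g\|_2,\quad\|A\|_{tr}\le C\|w\|_\infty\|g\|_1.$$

For $D$, all three norms of $g$ are at most $C/b_\rho$. For $U$, they are $O(\Delta^{-1})$, $O(\Delta^{-1/2})$ and $O(1)$ respectively, by (9). Since $\operatorname{Var}Q_\xi=2\|A\|_{HS}^2$, the equivalence of moments for Gaussian quadratic forms gives the first assertions.

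Wick's formula gives

$$n\operatorname{Var}Q_\xi(w)=\sum_j(1-|j|/n)_+\{g[j]\,(w^2g)[j]+(wg)[j]^2\}.$$

Without the triangular factor, the sum equals $2\langle w^2g^2\rangle$. By Cauchy-Schwarz and Bernstein's inequality $\|w'\|_\infty\le\ell\|w\|_\infty$, removing that factor costs at most

$$n^{-1}\|w\|_\infty^2\|g\|_2\,(2\|g'\|_2+\ell\|g\|_2).$$

By (9), this contributes $O(K^*/T)$ to either variance in (11). Replacing $f_{\rho,a}$ by $f_\rho$ costs $O(K^*\Delta)$, by (7).

The matrices of $Z_D$ and $Z_U$ have operator norms at most $K^*N^{-1/2}$ and $K^*T^{-1/2}$, and the second has trace norm at most $K^*\sqrt T$. So $\operatorname{Cov}(Z_D,Z_U)=O(K^*\sqrt\Delta)$. After a rotation, any fixed linear combination of the two has the form $\sum\nu_i(G_i^2-1)$ with $\max|\nu_i|\to0$. Lyapunov's theorem completes the proof. □

## 4 Preliminary Estimation of the Window

By (5), a long window produces a negative peak in the covariances of $D$ near the lag $\rho$. This peak locates $\rho$ with an accuracy that does not deteriorate as $\rho$ grows. Put $|g|_*=\max_{0\le k\le L+2}|g[k]|$.

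**Lemma 2** *For $\rho,r\in[0,1/\Delta]$, $s>0$ and $0\le a\le\gamma_+\Delta$,*

$$b_\rho|f_{\rho,a}-sf_{r,a}|_*\ge c\min(1,|\rho-r|).\tag{12}$$

*For all $\rho\ge0$ and all real $\alpha_1,\alpha_2$,*

$$b_\rho\|\alpha_1f_\rho+\alpha_2\dot f_\rho\|_2\ge c(|\alpha_1|+|\alpha_2|).\tag{13}$$

*Proof.* Let $\varphi_\rho=b_\rho f_\rho$ and $|g|_\circ=\sup_k|g[k]|$. Lemma 1 gives $c\le|\varphi_\rho|_\circ\le1$. We first show that, for all $\rho,r\ge0$ and $s>0$,

$$|\varphi_\rho-s\varphi_r|_\circ\ge c\{|s-1|+\min(1,|\rho-r|)\}.\tag{14}$$

If $\rho=m+\theta$ with an integer $m\ge1$ and $0<\theta\le1$, then $f_\rho$ has degree $m+2$ and

$$f_\rho[m+1]/f_\rho[m+2]=\theta^{-3}+3\theta^{-2}+3\theta^{-1}-3.$$

This ratio has a strictly negative derivative. Together with (6), this shows that distinct values of $\rho$ give non-proportional functions $\varphi_\rho$, and that $\varphi_\rho,\dot\varphi_\rho$ are linearly independent.

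Suppose that the left side of (14), divided by the expression in braces, tends to 0 along a sequence. Then $s$ is bounded, the left side tends to 0, and so $s$ is bounded away from 0. After passing to a subsequence there are two cases.

- **Case (a): $\rho$ and $r$ converge.** Non-proportionality forces a common limit $\rho_0$ and $s\to1$. Then
$$\varphi_\rho-s\varphi_r=(1-s)\varphi_{\rho_0}+(\rho-r)\dot\varphi_{\rho_0}+o(|1-s|+|\rho-r|),$$
which contradicts linear independence.

- **Case (b): $\max(\rho,r)\to\infty$.** For $\rho\ge3$ and $k\ge2$ we have $\varphi_\rho[k]=-\frac18(1+\rho^{-2})B(k-\rho)$. If $|\rho-r|\ge3$, consider the integer nearest to $\max(\rho,r)$. There, one coefficient vanishes and the other has modulus at least $B(1/2)/8$. So eventually $|\rho-r|<3$. The identities $\sum_kB(k-\rho)=1$ and $\sum_kkB(k-\rho)=\rho$ now give
$$\sum_{k\ge2}(k-r)(\varphi_\rho-s\varphi_r)[k]=-\tfrac18(1+\rho^{-2})(\rho-r).$$
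Only terms with $|k-r|\le5$ contribute, so $|\rho-r|\le C|\varphi_\rho-s\varphi_r|_\circ$. Also $c|s-1|\le|\varphi_\rho-s\varphi_r|_\circ+C|\rho-r|$. This is again a contradiction.

Thus (14) holds. For $\rho,r\le1/\Delta$, its left side equals $|\varphi_\rho-s\varphi_r|_*$. The function $e_\rho=b_\rho(f_{\rho,a}-f_\rho)$ satisfies $\|e_\rho\|_1+\|\dot e_\rho\|_1\le Ca$ by (7). So $|e_\rho-se_r|_*$ is at most $Ca$ times the braces in (14), and can be absorbed. Rescaling $s$ gives (12).

For (13) we may assume $\alpha_2\ge0$. Take $s=1+\tau\alpha_1$ and $r=\rho+\tau\alpha_2$ in (14), and let $\tau\downarrow0$. Then use $\dot\varphi_\rho=b_\rho\dot f_\rho+(\dot b_\rho/b_\rho)\varphi_\rho$, where $0\le\dot b_\rho/b_\rho\le1$. □

Let $\hat r_k=Q_U(\cos k\lambda)$. If $\hat r_L$ and $\hat r_{2L}$ are positive, let $\tilde\gamma$ be the projection of $(L\Delta)^{-1}\log(\hat r_L/\hat r_{2L})$ on $[\gamma_-,\gamma_+]$. Otherwise put $\tilde\gamma=\gamma_-$. Set $\tilde a=\tilde\gamma\Delta$, and let $(\tilde v,\tilde\rho)$ be a measurable minimizer over $[v_-,v_+]\times[0,1/\Delta]$ of

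$$(v,r)\mapsto\max_{0\le k\le L+2}\big|Q_D(\cos k\lambda)-vf_{r,\tilde a}[k]\big|.$$

**Proposition 2 (Accuracy of $\tilde\gamma$ and $\tilde\rho$)** *For every $p$,*

$$\|\tilde\gamma-\gamma\|_{L_p}\le CT^{-1/2},\qquad\|\tilde\rho-\rho\|_{L_p}\le C\Delta^{-1/8}N^{-1/2}.$$

*The event $\mathcal E=\{|\tilde\rho-\rho|\le N^{-1/4}\}$ satisfies $P(\mathcal E^c)\le CN^{-p}$.*

*Proof.* For $k\ge\rho$, integration of the OU covariance gives

$$r_k=E\hat r_k=\frac{\sigma^2}{2\gamma}\Big(\frac{\sinh(\gamma\varepsilon/2)}{\gamma\varepsilon/2}\Big)^2e^{-\gamma k\Delta}.$$

Hence $r_L,r_{2L}\in[c,C]$, and $|\tilde\gamma-\gamma|\le C(|\hat r_L-r_L|+|\hat r_{2L}-r_{2L}|)$. The first bound follows from (10).

Comparing the criterion at $(\tilde v,\tilde\rho)$ and at $(\sigma^2,\rho)$, and using (12) and (7), we get

$$\min(1,|\tilde\rho-\rho|)\le Cb_\rho N^{-1/2}\max_{0\le k\le L+2}|Z_D(\cos k\lambda)|+C|\tilde a-a|.$$

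For $p\ge8$, the right side has $L_p$ norm at most

$$C(L+3)^{1/p}N^{-1/2}\le C\Delta^{-1/8}N^{-1/2}\le CN^{-3/8}.$$

Markov's inequality, with $p$ arbitrary, gives the bound on $P(\mathcal E^c)$. On $\mathcal E^c$ we use $|\tilde\rho-\rho|\le N$. □

## 5 The Cost of an Unknown Window

**Definition 1** Let $h_{\rho,a}=\dot f_{\rho,a}/f_{\rho,a}$ and $h_\rho=h_{\rho,0}$. The *variance function* is

$$V(\rho)=\frac2{J(\rho)},\qquad J(\rho)=\inf_{t\in\mathbb R}\langle(1-th_\rho)^2\rangle.$$

Thus $J=1-\langle h_\rho\rangle^2/\langle h_\rho^2\rangle$ if $h_\rho$ is square integrable, and $J=1$ otherwise. By (13), $\|h_\rho\|_2\ge b_\rho\|\dot f_\rho\|_2\ge c$.

**Lemma 3**

1. *The family $(h_\rho)_{\rho\ge0}$ is bounded in measure. If $\rho'-\rho\to0$ and $a\to0$, then $h_{\rho',a}-h_\rho\to0$ in measure.*
2. *For each $\delta>0$, the functions $h_{\rho,a}^2$ with $a\in[0,1]$ and $\operatorname{dist}(\rho,\{2,3,\dots\})\ge\delta$ are uniformly integrable.*
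3. *For integers $m\ge3$ and all $M\ge1$, we have $\langle\min(h_m^2,M^2)\rangle\ge cM$.*

*Proof.* Part 1 follows from (7) and (8).

For part 2, note that $h_{\rho,a}=\dot F_{\rho,a}/F_{\rho,a}$. Suppose first that $0<\rho\le3/2$. The term $j=0$ of (3) is at least $c/(\lambda^2+a^2)$, and its $\rho$-derivative is $O(1/(\lambda^2+a^2))$. Since $|S'(y)|\le C|y|/(1+y^2)$, the derivatives of the other terms sum to at most $C\sum_{j\ne0}\rho/(1+\rho^2\omega_j^2)\le C$. So $|h_{\rho,a}|\le C$, and this extends to $\rho=0$ by continuity.

Now let $\rho\ge3/2$, so that $|\sin\pi\rho|\ge c_\delta$, and put

$$\Gamma=\frac{\rho^2}4F_{\rho,a}=\sum_j\frac{\sin^2(\rho\omega_j/2)}{\omega_j^2(\omega_j^2+a^2)}.$$

Cauchy-Schwarz gives $\dot\Gamma^2\le\Gamma\sum_j(\omega_j^2+a^2)^{-1}\le C\Gamma/(\lambda^2+a^2)$. The term $j=0$ gives $(\lambda^2+a^2)\Gamma\ge\lambda^{-2}\sin^2(\rho\lambda/2)$. The terms $j=0,1$ together give $\Gamma\ge c\sin^2\pi\rho$. Therefore

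$$(h_{\rho,a}+2/\rho)^2=(\dot\Gamma/\Gamma)^2\le C_\delta\frac{\lambda^2}{\sin^2(\rho\lambda/2)+\lambda^4}.$$

The last fraction is at most $\eta^{-2}$ for $|\lambda|\ge\eta$, and at most $C$ for $|\lambda|\le\pi/\rho$. On the interval of length $2\pi/\rho$ centered at $\lambda_j=2\pi j/\rho\ne0$, its integral is at most

$$C\int_{\mathbb R}\frac{\lambda_j^2\,ds}{\rho^2s^2+\lambda_j^4}\le\frac C\rho.$$

At most $C\eta\rho$ such intervals meet $[-\eta,\eta]$. So the integral of the fraction over $[-\eta,\eta]$ is at most $C\eta$, which proves part 2.

For part 3, use $\sum_jS(\omega_j)^2=(2+\cos\lambda)/3$ and $\sum_j\omega_jS(\omega_j)^2=\sin\lambda$ in (4). At every integer $m\ge1$ this gives

$$h_m=-\frac2m+\frac{3\sin\lambda}{2+\cos\lambda}\cot\frac{m\lambda}2.\tag{15}$$

For $m\ge3$, at least $m/12$ of the poles $2\pi j/m$ lie in $[\pi/3,2\pi/3]$. Around each of them, $|h_m|\ge M$ on an interval of length $c/(mM)$. □

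Since $1/f_r$ may be unbounded, we replace it by a truncated Neumann series. Put

$$p_K(y)=\sum_{j=0}^{K-1}(1-y)^j,\qquad P_r=b_rp_K(b_rf_r),\qquad\chi_r=P_rf_r=1-(1-b_rf_r)^K.$$

On $[0,1]$ we have $1\le p_K\le K$ and $|p_K'|\le K^2$. Also $0\le\chi_r\le1$, and by (8), $\chi_r\to1$ in measure uniformly in $r$.

Let $t_r$ minimize $\langle P_r^2(f_r-t\dot f_r)^2\rangle$ over $t$, and call the minimum $J_K(r)$. Define

$$w_r=P_r^2(f_r-t_r\dot f_r)/J_K(r).$$

For $r\le1/\Delta$ this is a weight. The normal equation for $t_r$ gives

$$\langle w_rf_r\rangle=1,\qquad\langle w_r\dot f_r\rangle=0.\tag{16}$$

**Proposition 3 (Asymptotics of the Weights)** *For all $r\ge0$ we have $2\le V(r)\le2\langle w_r^2f_r^2\rangle\le C$ and $\|w_r\|_\infty+\|\partial_rw_r\|_\infty\le K^*b_r$.*

*On each set $\{|r-2|\ge\delta\}$, the function $V$ is uniformly continuous and $2\langle w_r^2f_r^2\rangle\to V(r)$ uniformly. Moreover, $V(r)\to2$ whenever $\operatorname{dist}(r,\{3,4,\dots\})\to0$.*

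*Proof.* Since $P_r\ge b_r$, (13) gives $c(1+t_r^2)\le J_K(r)\le1$ and $\langle P_r^2\dot f_r^2\rangle\ge c$. The bounds on $w_r$ and $\partial_rw_r$ then follow from (7).

By (16), $\langle w_rf_r(1-th_r)\rangle=1$ for every $t$. Cauchy-Schwarz and $\chi_r\le1$ therefore give

$$1/J(r)\le\langle w_r^2f_r^2\rangle\le1/J_K(r).$$

We show that $J(r)-J_K(r)\to0$ along any sequence $r=r_N$ with $|r-2|\ge\delta$. Note that $J_K(r)=\langle\chi_r^2(1-t_rh_r)^2\rangle$. After passing to a subsequence there are two cases.

- **Case (a): $r$ stays away from $\{2,3,\dots\}$.** By Lemma 3(2),
$$0\le J(r)-J_K(r)\le\langle(1-\chi_r^2)(1-t_rh_r)^2\rangle\to0.$$

- **Case (b): $r-m\to0$ for integers $m=m_N\ge3$.** By Lemma 3(1), $\chi_rh_r-h_m\to0$ in measure. Lemma 3(3) then gives $\liminf\|\chi_rh_r\|_2^2\ge cM$ for every $M$. Hence $|t_r|\le1/\|\chi_rh_r\|_2\to0$, and $\chi_r(1-t_rh_r)\to1$ in measure. By Fatou's lemma, $J_K(r)\to1$. Since $J_K\le J\le1$, also $J(r)\to1$.

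For uniform continuity, let $r'-r\to0$. In case (a), Lemma 3(1,2) gives $\|h_{r'}-h_r\|_2\to0$, so $J(r')-J(r)\to0$. In case (b), both values tend to 1. □

**Proposition 4 (Values of $V$)**

1. *For $0\le\rho\le1$, $V(\rho)=2+4\sqrt{1-2\rho/3}$.*
2. *For integers $m\ge3$, $V(m)=2$.*
3. *Along a sequence $\rho\to\infty$, we have $V(\rho)\to2$ if and only if $\operatorname{dist}(2\rho,\mathbb Z)\to0$.*

The computation is in the Appendix. The formula in part 1 is formally the variance found in [1] for Brownian motion with additive noise, evaluated at the negative noise variance $-\sigma^2\varepsilon/6$.

## 6 Indirect Estimators of $\sigma^2$ and $\gamma$

Let $\hat\sigma^2$ be the projection on $[v_-/2,2v_+]$ of

$$\check\sigma^2=Q_D(w_{\tilde\rho})/\langle w_{\tilde\rho}f_{\tilde\rho,\tilde a}\rangle.$$

When a value $r$ of the ratio $\rho$ is supplied in advance, let $\hat\sigma_r^2$ be the projection on the same interval of $Q_D(P_r)/\langle P_rf_{r,\tilde a}\rangle$.

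**Proposition 5 (Expansion of $\hat\sigma^2$)** *In every $L_p$,*

$$\sqrt N(\hat\sigma^2-\sigma^2)-Z_D(w_\rho)\to0.$$

*If $r=\rho$, or if $r=0$ and $N\rho^2\to0$, then $\sqrt N(\hat\sigma_r^2-\sigma^2)-Z_D(P_r)\to0$ in every $L_p$, and $\operatorname{Var}Z_D(P_r)=2\sigma^4+o(1)$.*

*Proof.* The estimator is bounded, so by Proposition 2 we may work on $\mathcal E$. There $b_{\tilde\rho}$ and $b_\rho$ are comparable. By (7) and (16), the denominator of $\check\sigma^2$ is $1+O(K^*\Delta)$. Its product with $\sqrt N(\check\sigma^2-\sigma^2)$ equals

$$Z_D(w_{\tilde\rho})+\sigma^2\sqrt N\langle w_{\tilde\rho}(f_{\rho,a}-f_{\tilde\rho,\tilde a})\rangle.\tag{17}$$

By linearity, $|Z_D(w_{\tilde\rho})-Z_D(w_\rho)|$ is at most the integral of $|Z_D(\partial_rw_r)|$ over $\{r\in[0,1/\Delta]:|r-\rho|\le N^{-1/4}\}$. By (10), this integral has $L_p$ norm at most $K^*N^{-1/4}$.

For the second term of (17), expand $f_{\rho,a}$ around $\tilde\rho$, and use (7) and $\langle w_{\tilde\rho}\dot f_{\tilde\rho}\rangle=0$. The term is bounded by

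$$K^*\sqrt N\{|\tilde a-a|+\Delta|\tilde\rho-\rho|+|\tilde\rho-\rho|^2\}.$$

By Proposition 2, its $L_p$ norm is at most $K^*(\Delta^{1/2}+\Delta^{7/8}+\Delta^{1/4}T^{-1/2})$, which tends to 0.

By Propositions 1 and 3, $Z_D(w_\rho)$ is bounded in every $L_p$. This proves the expansion for $\check\sigma^2$ on $\mathcal E$. The projection changes $\check\sigma^2$ by at most $C(\check\sigma^2-\sigma^2)^2$, which is negligible.

For $\hat\sigma_r^2$ the weight is deterministic, and the denominator is $\langle\chi_r\rangle+O(K^*\Delta)\to1$. If $r=\rho$, the bias term in the analogue of (17) is at most $K^*\sqrt N|\tilde a-a|$. If $r=0$, there is an additional term, bounded by

$$C\sqrt N\rho\,\{|\langle\chi_0h_0\rangle|+K^*\Delta+K^*\rho\}.$$

It tends to 0 because $h_0=-(1-\cos\lambda)/3$ is bounded. In both cases $\langle P_r^2f_\rho^2\rangle=\langle\chi_r^2\rangle+o(1)\to1$, and (11) gives the variance. □

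The drift is read from the variance of $X$, after the smoothing has been approximately undone. For an integer $m\ge1$, put

$$H_m=\Big|\frac1m\sum_{k=0}^{m-1}e^{ik\lambda}\Big|^2=\frac{S(m\lambda)}{S(\lambda)},\qquad u_m=p_K(H_m),\qquad\mu_m(\gamma,r)=\Delta\langle u_mF_{r,\gamma\Delta}\rangle.$$

With $\tilde m=\lfloor\tilde\rho\rfloor+1$, let $\hat\gamma$ be the projection on $[\gamma_-/2,2\gamma_+]$ of

$$\check\gamma=\tilde\gamma-2\tilde\gamma^2\big\{Q_U(u_{\tilde m})/\hat\sigma^2-\mu_{\tilde m}(\tilde\gamma,\tilde\rho)\big\}.\tag{18}$$

**Proposition 6 (Expansion of $\hat\gamma$)** *Let $m_0=\lfloor\rho\rfloor+1$. In every $L_p$,*

$$\sqrt T(\hat\gamma-\gamma)+\frac{2\gamma^2}{\sigma^2}Z_U(u_{m_0})\to0,$$

*and $\operatorname{Var}Z_U(u_{m_0})=\sigma^4/(2\gamma^3)+o(1)$.*

*Proof.* We first show that, uniformly on $\Theta$ and for $|m-\rho|\le2$,

$$\Delta^{3/2}\Big\|u_mF_{\rho,a}-\frac1{\lambda^2+a^2}\Big\|_2\to0,\qquad\partial_\gamma\mu_m(\gamma,\rho)+\frac1{2\gamma^2}\to0.\tag{19}$$

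The terms $j\ne0$ of (3) contribute $O(K)$ to $u_mF_{\rho,a}$, and

$$\partial_\gamma\mu_m=-2\gamma\Delta^3\Big\langle\frac{u_mS(\rho\lambda)}{(\lambda^2+a^2)^2}\Big\rangle+O(K\Delta^3).$$

Since $|S(\rho\lambda)-H_m|\le C|\lambda|$, we have $u_mS(\rho\lambda)=1-(1-H_m)^K+O(K|\lambda|)$. Also $H_m\ge S(m\lambda)$ and $\Delta^3\langle(\lambda^2+a^2)^{-2}\rangle\to1/(4\gamma^3)$. After the substitution $\lambda=\Delta y$, both claims in (19) therefore reduce to

$$\int_{\mathbb R}\frac{(1-S(m\Delta y))^K+K^2\Delta|y|}{(y^2+\gamma_-^2)^2}\,dy\to0.$$

Any sequence of parameters has a subsequence on which $m\Delta\to\varepsilon_0\in[0,1]$. Since $S(\varepsilon_0y)>0$ for almost every $y$, dominated convergence proves (19).

The variance formula follows from (11) and (19). They also show that $Z_U(u_m)-Z_U(u_{m_0})\to0$ in every $L_p$, for each of the at most five integers $m$ with $|m-\rho|\le2$. On $\mathcal E$, the index $m=\tilde m$ is one of them, and the braces in (18) equal

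$$\frac{Z_U(u_m)}{\hat\sigma^2\sqrt T}+\Big(\frac{\sigma^2}{\hat\sigma^2}-1\Big)\mu_m(\gamma,\rho)+\{\mu_m(\gamma,\rho)-\mu_m(\tilde\gamma,\rho)\}+\{\mu_m(\tilde\gamma,\rho)-\mu_m(\tilde\gamma,\tilde\rho)\}.$$

We have $0\le\mu_m\le CK$ and

$$|\partial_r\mu_m|\le K\Delta\int_{\mathbb R}|S'(y)/y|\,dy\le CK\Delta.$$

By Propositions 2 and 5, the second and fourth terms are therefore $o(T^{-1/2})$ in $L_p$. By (19), the third is $(\tilde\gamma-\gamma)/(2\tilde\gamma^2)+o(T^{-1/2})$ in $L_p$, so it cancels the error of $\tilde\gamma$ in (18). The first term gives the stated expansion. The projection and the event $\mathcal E^c$ are handled as in Proposition 5. □

## 7 Fisher Information

The usual asymptotic formula for the information assumes a fixed spectral density. We use instead an inequality valid for every $N$. It rests on the extremal property of reproducing kernels, familiar from the theory of orthogonal polynomials.

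**Proposition 7 (Information Bound)** *Let $\tau\mapsto\vartheta(\tau)$ be a smooth curve in $\Theta$. Let $g$ be the spectral density of $U$, and put $\kappa=\partial_\tau\log g$. The Fisher information of $(U_0,\dots,U_N)$ satisfies*

$$I(\tau)\le\tfrac12\{N+\rho+1+\coth(a/2)\}\langle\kappa^2\rangle\le\tfrac N2(1+C/T)\langle\kappa^2\rangle.$$

*Proof.* Assume $\langle\kappa^2\rangle<\infty$, and write $z=e^{i\lambda}$. Let $\pi_0,\dots,\pi_N$ be an orthonormal basis, for the weight $g$, of the polynomials in $z$ of degree at most $N$. In this basis the covariance matrix $\Sigma$ becomes the identity. Bessel's inequality gives

$$I=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\partial_\tau\Sigma)^2\big]=\tfrac12\sum_{i,j}|\langle\kappa\pi_i\bar\pi_jg\rangle|^2\le\tfrac12\Big\langle\kappa^2g\sum_i|\pi_i|^2\Big\rangle.$$

Put $\phi=e^{-a}$. The variable $U_i-\phi U_{i-1}$ depends only on the increments of $W$ over $[(i-1)\Delta-\varepsilon,i\Delta]$. So $|1-\phi z|^2g$ is a nonnegative trigonometric polynomial of degree $d\le\rho+1$. By the Fejér-Riesz theorem, it equals $|R(z)|^2$ for a polynomial $R$ of degree $d$.

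The functions $R\pi_i/(1-\phi z)$ are orthonormal for $\langle\cdot\rangle$. They lie in the space with orthonormal basis

$$1,\ z,\ \dots,\ z^{N+d-1},\ \frac{\sqrt{1-\phi^2}\,z^{N+d}}{1-\phi z}.$$

At each point, the sum of the squared moduli of an orthonormal family is at most that of a basis. Hence

$$g\sum_i|\pi_i|^2\le N+d+\frac{1-\phi^2}{|1-\phi z|^2}\le N+d+\coth(a/2).\qquad\square$$

We shall combine this with the van Trees inequality [7], in the following form. Suppose that a smooth Gaussian model is parametrized by $\tau$ in a box with sides $l_i$, and that its information matrix is at most $\bar I$ on the box. With a product of squared-cosine priors, every estimator $\tau_1^\dagger$ satisfies

$$\sup_\tau E_\tau(\tau_1^\dagger-\tau_1)^2\ge\Big[\big(\bar I+\operatorname{diag}(4\pi^2/l_i^2)\big)^{-1}\Big]_{11}.\tag{20}$$

## 8 Efficient Estimation at Arbitrary Sampling Rates

For $\vartheta\in\Theta$, let $\mathcal N_\Lambda$ be the set of $\vartheta'\in\Theta$ for which $\sqrt T|\gamma'-\gamma|$, $\sqrt N|\sigma'^2-\sigma^2|$ and $\sqrt N|\rho'-\rho|$ are all at most $\Lambda$.

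**Theorem 1 (Efficiency of $\hat\gamma$ and $\hat\sigma^2$)** *Assume only that $\Delta\to0$ and $T=N\Delta\to\infty$. Fix $\delta>0$.*

*(a) Unknown window. The estimators $\hat\gamma,\hat\sigma^2$ do not use $\varepsilon$. Uniformly on $\Theta$,*

$$T\,E(\hat\gamma-\gamma)^2=2\gamma+o(1),\qquad N\,E(\hat\sigma^2-\sigma^2)^2\le C.$$

*Uniformly on $\Theta\cap\{|\rho-2|\ge\delta\}$,*

$$N\,E(\hat\sigma^2-\sigma^2)^2=V(\rho)\sigma^4+o(1).$$

*Along every sequence of parameters in this last set,*

$$\left(\frac{\sqrt T(\hat\gamma-\gamma)}{\sqrt{2\gamma}},\ \frac{\sqrt N(\hat\sigma^2-\sigma^2)}{\sigma^2\sqrt{V(\rho)}}\right)\Rightarrow\mathbf N(0,I_2).$$

*(b) Known or negligible window. Suppose that $r=\rho$, or that $r=0$ and $N\varepsilon^2/\Delta^2\to0$. Then the limits in (a) hold for $(\hat\gamma,\hat\sigma_r^2)$ with 2 in place of $V(\rho)$, and without the restriction $|\rho-2|\ge\delta$.*

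*(c) Optimality. Fix $(\gamma,\sigma^2)$ in the interior of its range, and let $\varepsilon=\varepsilon_N\in[0,1]$ be arbitrary. Every sequence of estimators $\gamma^\dagger$ satisfies*

$$\lim_{\Lambda\to\infty}\liminf_N\sup_{\vartheta'\in\mathcal N_\Lambda}\frac{T\,E_{\vartheta'}(\gamma^\dagger-\gamma')^2}{2\gamma}\ge1.$$

*If $|\rho-2|\ge\delta$, every sequence of estimators $v^\dagger$ satisfies*

$$\lim_{\Lambda\to\infty}\liminf_N\sup_{\vartheta'\in\mathcal N_\Lambda}\frac{N\,E_{\vartheta'}(v^\dagger-\sigma'^2)^2}{V(\rho)\sigma^4}\ge1.$$

*The first bound, and the second with 2 in place of $V(\rho)$, hold for all $\rho$ even when $\varepsilon$ is known.*

*Proof.* Propositions 5 and 6 reduce the estimation errors, in $L_2$, to variables $Z_D$ and $Z_U$ with deterministic weights. Their variances are given by (11) and Propositions 3, 5 and 6. Their joint limit law is given by Proposition 1. This proves (a) and (b).

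For (c), first take $\gamma'=\gamma+\tau/\sqrt T$ with $|\tau|\le\Lambda$, and keep the other parameters fixed. Since $|\omega_j|\ge|\lambda|$, (3) gives

$$|\partial_\gamma\log F_{\rho,a}|\le\frac{2a\Delta}{\lambda^2+a^2},\qquad\langle(\partial_\gamma\log F_{\rho,a})^2\rangle\le\frac\Delta\gamma.$$

By Proposition 7, $I(\tau)\le1/(2\gamma)+o(1)$, and (20) gives the first bound.

Next take

$$\sigma'^2=\sigma^2(1+\tau/\sqrt N),\qquad\rho'=\rho-t\tau/\sqrt N.$$

Proposition 7 gives

$$I(\tau)\le\tfrac12(1+C/T)\Big\langle\big((1+\tau/\sqrt N)^{-1}-th_{\rho',a}\big)^2\Big\rangle.$$

With $t=0$, the window is fixed and (20) gives the bound with constant 2. By Proposition 3, this settles every subsequence on which $\rho$ approaches $\{3,4,\dots\}$.

It remains to treat subsequences on which $\rho$ stays away from $\{2,3,\dots\}$. There we take $t=\langle h_\rho\rangle/\langle h_\rho^2\rangle$, which is bounded. Let $\tau$ range over $[0,c\Lambda]$ or $[-c\Lambda,0]$, choosing the side on which $\rho'$ stays in $[0,1/\Delta]$. The curve then lies in $\mathcal N_\Lambda$. By Lemma 3(1,2), $\|h_{\rho',a}-h_\rho\|_2\to0$ uniformly in $\tau$. Hence

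$$I(\tau)\le J(\rho)/2+o(1)=1/V(\rho)+o(1),$$

and (20) completes the proof. □

Part (b) with $r=0$ recovers the efficiency constants of [3] without the condition $N\Delta^2\to\infty$. The next corollary identifies the role of the other condition in (1).

**Corollary 1 (Sharp Threshold for Neglecting the Window)** *Suppose that $\varepsilon$ is only known to lie in $[0,\bar\varepsilon_N]$, where $\bar\varepsilon_N/\Delta\to0$. Let*

$$\mathcal R_N=\inf_{v^\dagger}\ \sup_{\vartheta\in\Theta,\ \varepsilon\le\bar\varepsilon_N}\ N\sigma^{-4}E(v^\dagger-\sigma^2)^2.$$

*Then $\mathcal R_N\to2$ if and only if $N\bar\varepsilon_N^2/\Delta^2\to0$. If $N\bar\varepsilon_N^2/\Delta^2\to\infty$, then $\mathcal R_N\to6$.*

*Proof.* Theorem 1 and Proposition 4 give $2-o(1)\le\mathcal R_N\le6+o(1)$. They also give $\mathcal R_N\to2$ when $N\bar\varepsilon_N^2/\Delta^2\to0$.

Suppose that $\sqrt N\bar\varepsilon_N/\Delta\ge l>0$ along a subsequence. Take $\sigma'^2=\sigma^2(1+\tau_1/\sqrt N)$ and $\rho'=\tau_2/\sqrt N$, with $|\tau_1|\le\Lambda$ and $0\le\tau_2\le l$. We have $\langle h_0\rangle=-1/3$ and $\langle h_0^2\rangle=1/6$. Proposition 7, applied in every direction, therefore allows

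$$\bar I=\begin{pmatrix}1/2&-1/6\\-1/6&1/12\end{pmatrix}+o(1).$$

Letting $\Lambda\to\infty$ in (20), we obtain along the subsequence

$$\liminf\mathcal R_N\ge\Big(\frac12-\frac1{3+144\pi^2/l^2}\Big)^{-1}.$$

The right side exceeds 2, and it tends to 6 as $l\to\infty$. □

**Corollary 2 (Power Laws)** *Let $\varepsilon\to0$, $\Delta=\varepsilon^\alpha$ and $N=\lceil\varepsilon^{-\eta}\rceil$. For all $\eta>\alpha>0$, the $L_2$ errors of $\hat\gamma$ and $\hat\sigma^2$ have exact orders $\varepsilon^{(\eta-\alpha)/2}$ and $\varepsilon^{\eta/2}$.*

This follows from Theorem 1(a). The corresponding drift rate in [3] requires $\alpha<1$ and $\eta\le2-\alpha$, so it is never better than $\varepsilon^{1-\alpha}$. Here the error keeps decreasing as the record grows.

## 9 Conclusions and further research

For the smoothed OU process, optimal estimation does not require sub-sampling. An unknown window costs nothing for the drift, even when it does not shrink. For the diffusion coefficient it costs at most a bounded factor. Away from $\varepsilon/\Delta=2$, this factor is exactly $V(\varepsilon/\Delta)/2$, and it remains sensitive to the fractional part of $\varepsilon/\Delta$ however finely one samples.

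We have not determined the best constant for $\sigma^2$ when $\varepsilon$ is unknown and $\varepsilon/\Delta\to2$. At that ratio $f_2$ vanishes at $\pi$, yet $h_2$ is bounded by (15), so neither case of Proposition 3 applies. Like Theorem 1 of [3], our result also relies on Gaussianity and on the rectangular shape of the window. Extending it to the nonlinear diffusions of [12] is a natural next step.

## 10 Appendix: Computation of the Variance Function

We prove Proposition 4. Part 2 follows from Lemma 3(3).

For part 1, let $0<\rho\le1$, $g=1-\frac\rho3(1-\cos\lambda)$ and $s=\sqrt{1-2\rho/3}$. By (6), $h_\rho=(1-1/g)/\rho$. The standard integrals $\langle1/g\rangle=1/s$ and $\langle1/g^2\rangle=(1+s^2)/(2s^3)$ give

$$\langle h_\rho\rangle^2=\frac{(1-s)^2}{\rho^2s^2},\qquad\langle h_\rho^2\rangle-\langle h_\rho\rangle^2=\frac{(1-s)^2}{2\rho^2s^3}.$$

Hence $V=2+4s$. The value at 0 follows by continuity.

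For part 3, pass to a subsequence on which the fractional part of $\rho$ tends to some $\theta\in[0,1]$. Proposition 3 covers $\theta\in\{0,1\}$. Otherwise, by uniform continuity, we may take $\rho=m+\theta$ with $\theta$ fixed and $m\to\infty$. Then $c\le\langle h_\rho^2\rangle\le C_\theta$, so $V(\rho)\to2$ if and only if $\langle h_\rho\rangle\to0$.

Put

$$\beta_\theta(\lambda)=\sum_jS(\omega_j)^2e^{i\theta\omega_j}=\sum_kB(k-\theta)e^{ik\lambda}.$$

Up to normalization, this is Schoenberg's exponential Euler spline. By (4),

$$\rho^2f_\rho(\lambda)=\Phi_\theta(\lambda,m\lambda),\qquad\Phi_\theta(\lambda,\psi)=2\beta_0-2\operatorname{Re}(e^{i\psi}\beta_\theta).$$

Let $x=\sin^2(\lambda/2)$, $\nu=\theta-\frac12$ and $y=\theta(1-\theta)$. The four nonzero coefficients $B(k-\theta)$ give $\beta_0=1-\frac23x$ and

$$e^{-i\lambda/2}\beta_\theta=\cos\tfrac\lambda2\,\big(1-\tfrac x6-2x\nu^2\big)+i\nu\sin\tfrac\lambda2\,\big(2-x-\tfrac43x\nu^2\big).$$

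Taking the squared modulus, we find

$$\Psi:=\beta_0^2-|\beta_\theta|^2=\tfrac43(xy)^2\big(1+\tfrac43xy\big).$$

Thus $\Phi_\theta$ is smooth and positive for $\lambda\ne0$, and the mean of $\log\Phi_\theta$ over $\psi$ is $\log(\beta_0+\sqrt\Psi)$.

Now $h_\rho=-2/\rho+(\partial_\theta\log\Phi_\theta)(\lambda,m\lambda)$. On $\{|\lambda|\ge\eta\}$, the Riemann-Lebesgue lemma lets us average over the second argument as $m\to\infty$. Lemma 3(2) then lets us send $\eta$ to 0. We obtain

$$\langle h_{m+\theta}\rangle\to(1-2\theta)\Big\langle\frac{\partial_y\sqrt\Psi}{\beta_0+\sqrt\Psi}\Big\rangle.$$

The last mean is strictly positive, so the limit vanishes exactly when $\theta=1/2$. □
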